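# Uniform Row-Local Coordinate Descent on Matrix Manifolds: Separability and Rigidity

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate descent (CD) is cheap on the Stiefel, hyperbolic and symplectic manifolds because each update reads and writes only a few rows of the variable. We study which other manifolds $\mathcal M\subset\mathbb R^{n\times p}$ can have such updates. We allow arbitrary smooth rules on $k$ rows. We assume that the updates span the tangent space, that no row is constrained on its own, and that the ranks of the update directions are locally constant and invariant under relabeling of the rows.

Under these assumptions we prove three results. First, the codimension is at most $p(p+1)/2+(k-2)p$, which is sharp for every $k$ and $p$. Second, if $n\ge 3k^2p^2$, then $\mathcal M$ is locally given by equations $\sum_i\varphi_i(x_i)=c$ in its rows $x_i$. Conversely, $m$ independent equations of this form admit spanning updates on $m+1$ rows. Third, suppose that $k=2$, $p\ge3$, $n>3p$, the bound is attained, and the direction in which a row moves depends on its partner. Then, locally and after a change of variables in each row, $\mathcal M$ is a possibly indefinite Stiefel constraint $Z^\top JZ=C$, and the updates are Givens or hyperbolic rotations.

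## 1. Introduction

This paper concerns the problem

$$\min_{X\in\mathbb R^{n\times p}} f(X)\qquad\text{s.t.}\quad X\in\mathcal M, \tag{1}$$

where $\mathcal M$ is a smooth submanifold of codimension $m$. Riemannian gradient methods solve (1) by changing every entry of $X$ and then restoring feasibility (Absil et al., 2008). A CD method moves a few variables at a time without leaving $\mathcal M$.

Shalit and Chechik (2014) used Givens rotations for this purpose on the orthogonal group, and Gutman and Ho-Nguyen (2023) treated the Stiefel manifold. Han, Jawanpuria and Mishra (2024) found cheap updates for a longer list, including the hyperbolic, symplectic and doubly stochastic manifolds. They identify the search for a suitable tangent basis as the main obstacle to going further.

Their Stiefel update is surprisingly small. A generic system of $m$ equations cannot be preserved by changing fewer than $m+1$ variables. A Givens rotation preserves $p(p+1)/2$ equations by changing $2p$ variables, and it never reads the others. This raises two questions. Which manifolds have updates that read and write only a few rows? Could a nonlinear rule preserve more equations than a rotation does?

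We address both questions for schemes that treat all rows alike, in the sense of Assumption 3.2. Our contributions are as follows.

- **A sharp bound.** Updates on $k$ rows can handle at most $p(p+1)/2+(k-2)p$ equations (Theorem 4.1). In particular, two-row updates cannot handle a manifold of smaller dimension than the Stiefel manifold.
- **Separability.** For $n\ge3k^2p^2$, such updates force the constraint to be, locally, a sum of functions of single rows (Theorem 4.2). Conversely, every regular constraint of that form has spanning updates on $m+1$ rows (Proposition 3.4).
- **Rigidity.** For $p\ge3$ and $n>3p$, a two-row scheme that attains the bound, and whose rows interact, is locally the Givens or hyperbolic rotation scheme in suitable row coordinates (Theorem 4.3). No linearity or group action is assumed.
- **Consequences.** For tall matrices, updates by linear row operations lead only to bilinear and linear constraints (Theorem 4.4). We also rule out analytic schemes of bounded size on two natural families of manifolds (Corollary 4.6).

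For analytic schemes on connected analytic manifolds that are invariant under row permutations, the uniformity and interaction hypotheses can be dropped at generic points (Corollary 4.5).

## 2. Preliminaries

**Riemannian manifolds and coordinate descent.** Manifolds are embedded and carry the Euclidean metric, and smooth means $C^\infty$. Following Han et al. (2024), a CD method is specified by tangent vector fields $B_\ell$. An iteration picks $\ell$, computes the coordinate derivative $\theta=\langle\nabla f(X),B_\ell(X)\rangle$, and moves in the direction $-\theta B_\ell$. Vanishing of all coordinate derivatives implies criticality for every $f$ exactly when the vectors $B_\ell(X)$ span $T_X\mathcal M$.

**Related works.** Appendix A reviews CD under coupled constraints. It also discusses the results in utility theory, matroid theory and projective geometry that are closest to our theorems.

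**Notations.** The rows of $X$ are written as column vectors $x_1,\dots,x_n$. For $I\subseteq[n]$, $X_I$ collects the rows in $I$, and $\mathbb R^I$ is the space of matrices supported on those rows. The map $\mathrm{pr}_i$ extracts row $i$, and $H_{ij}=e_ie_j^\top-e_je_i^\top$. We write $[u]$ for the line through $u\ne0$ and $u\cdot v=(uv^\top+vu^\top)/2\in\mathrm{Sym}(p)$ for the symmetric product. This product is multiplication of linear forms, so a nonzero product determines its factors up to order and scale. Finally,

$$m_k:=\frac{p(p+1)}2+(k-2)p .$$

## 3. A Framework for Row-Local CD

**Definition 3.1.** Let $2\le k\le n$. A *$k$-row scheme* assigns to each $k$-element set $K\subseteq[n]$ finitely many smooth tangent vector fields $B$ on $\mathcal M$ such that

- $B$ *writes* only $K$, that is, $B(X)\in\mathbb R^K$;
- $B$ *reads* only $K$, that is, $B(X)=B(X')$ whenever $X_K=X'_K$.

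Let $E_K(X)$ be the span of these fields at $X$. For a family $\mathcal K$ of $k$-sets, put $E_{\mathcal K}=\sum_{K\in\mathcal K}E_K$. For $I\subseteq[n]$, put $E_I=\sum_{K\subseteq I}E_K$.

**Assumption 3.2.** The following hold on a neighborhood of $X^*$ in $\mathcal M$.

1. *Completeness:* $E_{[n]}(X)=T_X\mathcal M$.
2. *Free rows:* $\mathrm{pr}_i\,T_X\mathcal M=\mathbb R^p$ for every $i$.
3. *Uniformity:* the numbers $\dim E_{\mathcal K}(X)$ and $\dim\mathrm{pr}_iE_{\mathcal K}(X)$ do not depend on $X$. They are also unchanged when a permutation of $[n]$ is applied to $\mathcal K$ and $i$.

The second condition is a normalization. If each row is confined to a submanifold, such as a sphere, we use local coordinates on it and let $p$ be its dimension. A "row" may also be a block of variables. On the symplectic manifold, the natural blocks are the conjugate pairs of rows. The third condition says that no row is privileged, and it follows from symmetry.

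**Proposition 3.3.** *Let $\mathcal M$ be connected, real-analytic and invariant under row permutations. Suppose it has a $k$-row scheme of analytic fields, and that conditions 1 and 2 hold at some point. After adding the permuted copies of the fields, Assumption 3.2 holds for all $X^*$ in an open dense set.*

We next give three constructions. Table 1 compares them with the obstructions of Section 4.

**Table 1.** Numbers of rows per update. The lower bounds are for analytic schemes and fixed $p\ge2$.

| Constraint | Codimension | Rows per update |
|---|---|---|
| $\sum_i\varphi_i(x_i)=c$ | $m$ | $m+1$ suffice |
| $X^\top X=I_p$ | $m_2$ | $2$ suffice (Han et al., 2024) |
| $X^\top X=I_p$, $W^\top X=0$, generic $W\in\mathbb R^{n\times(k-2)}$ | $m_k$ | $k$ suffice |
| $X^\top X=C$, rows on the sphere $S^p$ | $m_3$ | $3$ suffice generically |
| $\operatorname{rank}X=\rho$, $1\le\rho<p$ | $(n-\rho)(p-\rho)$ | $\Omega(n)$ are needed |
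| $\det(X^\top X)=1$ | $1$ | $\Omega(\sqrt n)$ are needed |

### 3.1. CD on separable manifolds

We call $\mathcal M$ *separable* if it is a regular level set of $\Phi(X)=\sum_i\varphi_i(x_i)\in\mathbb R^m$. Let $A=\mathrm D\Phi(X)$, an $m\times np$ matrix. For a set $S$ of $m+1$ entries of $X$, define $B_S$ by Cramer's rule:

$$\langle B_S(X),u\rangle=\det\begin{bmatrix}A_S\\ u_S^\top\end{bmatrix}\qquad\text{for all }u\in\mathbb R^{np}.$$

**Proposition 3.4.** *If $1\le m<n$, the fields $B_S$ form an $(m+1)$-row scheme that is complete everywhere. If $\mathcal M$ is compact and $f$ is smooth, CD along their flows, with uniform sampling and a suitable constant stepsize, satisfies $\min_{t<T}\mathbb E\|\mathrm{grad}f(X_t)\|^2=O(1/T)$.*

### 3.2. CD on the Stiefel manifold with linear constraints

Let $W\in\mathbb R^{n\times(k-2)}$ be generic, and let $\mathcal M=\{X:X^\top X=I_p,\ W^\top X=0\}$. The vectors in $\ker W^\top$ supported on a $k$-set $K$ form a plane. Choose a basis $u,v$ of it and put $B_K(X)=(uv^\top-vu^\top)X$. For $k=2$, these are the Givens fields $H_{ij}X$.

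**Proposition 3.5.** *For $n\ge p+k-1$, this manifold has codimension $m_k$, and the scheme satisfies Assumption 3.2 at generic points.*

### 3.3. CD on unit-norm frames

Let the rows lie on the unit sphere $S^p\subset\mathbb R^{p+1}$, and impose $X^\top X=C$. Unit-norm tight frames are the case where $C$ is a multiple of the identity. With $g_{ij}=x_i^\top x_j$, put

$$B_{ijl}(X)=\big(g_{jl}g_{li}H_{ij}+g_{li}g_{ij}H_{jl}+g_{ij}g_{jl}H_{li}\big)X .$$

**Proposition 3.6.** *Let $n\ge p+2$. Near a matrix of full column rank with no two rows orthogonal, the constraint defines a submanifold of $(S^p)^n$ of codimension $m_3$, and this three-row scheme is complete. Assumption 3.2 holds at a generic point of $(S^p)^n$, for the level set through that point.*

## 4. Structure Theorems and Analysis

**On the number of constraints.** The constructions of Sections 3.2 and 3.3 preserve as many equations as their size allows.

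**Theorem 4.1 (Sharp bound).** *Under Assumption 3.2, $m\le m_k$. Equality is attained for all $p\ge1$, $k\ge2$ and $n\ge p+k-1$.*

**On the form of the constraints.** The proof of the bound uses only the restriction on writing. The restriction on reading gives a local converse to Proposition 3.4.

**Theorem 4.2 (Separability).** *Let Assumption 3.2 hold, and suppose that $n>3r$, where $r=p+k-2+k(m_k-m)$. This is the case whenever $n\ge3k^2p^2$. Then there are smooth maps $\varphi_i$ into $\mathbb R^m$, defined near $x_i^*$, such that near $X^*$ the manifold $\mathcal M$ is a regular level set*

$$\varphi_1(x_1)+\dots+\varphi_n(x_n)=c .$$

**On two-row updates.** Call a two-row scheme *interacting* at $X^*$ if the following holds for all $i\ne j$. Some field on $\{i,j\}$ has a nonzero $i$-th row $a$, and the line $[a]$ has nonzero derivative with respect to $x_j$. A Givens rotation moves row $i$ along $[x_j]$, so it is interacting when $p\ge2$ and the rows are nonzero.

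**Theorem 4.3 (Rigidity).** *Let $p\ge3$, $n>3p$ and $m=p(p+1)/2$. Suppose a two-row scheme satisfies Assumption 3.2 and is interacting at $X^*$. Then there are local diffeomorphisms $z_i=z_i(x_i)$, a diagonal matrix $J$ with entries $\pm1$, and $C\in\mathrm{Sym}(p)$ such that near $X^*$*

$$\mathcal M=\{X: Z^\top JZ=C\}.$$

*In these coordinates, every field on $\{i,j\}$ is a scalar function times $H_{ij}JZ$.*

The fields $H_{ij}JZ$ have exactly the form of the bases that Han et al. (2024) choose for the Stiefel and hyperbolic manifolds.

**On row operations.** Their Stiefel, hyperbolic and symplectic updates all multiply $X$ on the left by the exponential of a sparse matrix. For such updates we can identify the constraint in the original variables, at any codimension.

**Theorem 4.4 (Row operations).** *Let $X\in\mathbb R^{gn\times q}$ consist of blocks $x_i\in\mathbb R^{g\times q}$ with $q>g$, so that $p=gq$. Assume the hypotheses of Theorem 4.2. Suppose each field on $K$ is $X\mapsto BX$, where $B$ is a constant matrix supported on the blocks $K\times K$. Then near $X^*$ the manifold is given by equations*

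$$X^\top J_1X=C_1,\quad\dots,\quad X^\top J_hX=C_h,\qquad W^\top X=D,$$

*with block-diagonal $J_1,\dots,J_h$. If $g=1$, one can take $h\le1$.*

### Consequences and limitations

**Corollary 4.5.** *Under the hypotheses of Proposition 3.3, $m\le m_k$. If $n\ge3k^2p^2$, then $\mathcal M$ is separable near each point of an open dense set. If $k=2$, $p\ge3$, $n>3p$ and $m=m_2$, then the conclusion of Theorem 4.3 holds near each point of an open dense set.*

**Corollary 4.6.** *Let $n>p\ge2$, and consider analytic $k$-row schemes that are complete at some point.*

1. *On the matrices of rank $\rho$, where $1\le\rho<p$, such a scheme requires $m_k\ge(n-\rho)(p-\rho)$.*
2. *On the hypersurface $\det(X^\top X)=1$, such a scheme requires $3k^2p^2>n$.*

The second manifold has a single equation, so tangent vectors with at most two nonzero entries span its tangent spaces. The obstruction is that a spanning set cannot be computed from a few rows.

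**Remark 4.7.** Uniformity cannot be dropped from Theorem 4.2. Take invertible $2\times2$ blocks with $x_1x_2\cdots x_n=I_2$ and $n\ge4$. The fields $(x_i\xi,-\xi x_{i+1})$ on adjacent blocks, with $\xi$ running through a basis of $\mathbb R^{2\times2}$, form a complete scheme. The tangent vectors supported on $\{1,3\}$ are $(x_1\xi,-x_2^{-1}\xi x_2x_3)$. This space depends on $x_2$, which is impossible on a separable manifold.

Interaction cannot be dropped from Theorem 4.3. The tangent space of the Stiefel manifold at a generic $X_0$, with the constant fields $H_{ij}X_0$, satisfies all the other hypotheses. It does not have the stated normal form, because changes of row coordinates preserve interaction.

## 5. Conclusion

For tall matrices, a uniform CD scheme with small updates requires a locally separable constraint, and the number of equations obeys a sharp bound. For interacting two-row schemes with $p\ge3$, attaining the bound forces the rotation updates. Our normal forms are local. We have not classified the equality cases for $k\ge3$ or the nonlinear two-row schemes below the bound.

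## A. Related works

**CD under coupled constraints.** Necoara and Patrascu (2013) update $m+1$ blocks under $m$ linear equations, and Proposition 3.4 is the elementary nonlinear counterpart. Necoara and Takáč (2018) formulate the spanning condition that we call completeness. Yuan et al. (2024) allow a nonlinear coupling constraint. In this literature, "non-separable" means that the feasible set is not a product, so it includes the sums that we call separable. Han et al. (2025) and Xu (2026) develop further methods for orthogonality constraints. These works construct updates for a given constraint, whereas we derive the constraint from the updates.

**Additive representations.** Debreu (1960) and Gorman (1968) show that independence conditions on a scalar preference force an additive utility. Theorem 4.2 is of the same kind. It concerns a single level set of several equations, and only the directions of the scheme are assumed independent of the other rows. Group structures such as that in Remark 4.7 are familiar from Elekes and Szabó (2012).

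**Matroids and secant varieties.** The linear dependences among generic Givens fields form the hyperconnectivity matroid of Kalai (1985). The proof of Theorem 4.1 is a growth argument of the type used for symmetric matroids (Kalai, 1990) and for secant varieties.

The closest antecedent of Theorem 4.3 is due to Zak (1993). He showed that a smooth secant-defective complex projective variety of dimension $p-1$ spans a vector space of dimension at most $p(p+1)/2$, with equality only for the quadratic Veronese variety. Chiantini and Ciliberto (2010) extend this theory to higher secant varieties. We borrow the classical ideas of intersecting tangent spaces (Terracini's lemma) and projecting from a tangent space. Our maps $\varphi_i$ are distinct smooth germs that need not be algebraic or parameterize cones, so we give a direct proof.

## B. Proofs for Section 3

**Proof of Proposition 3.3.** Each of the finitely many dimensions in Assumption 3.2 is the rank of an analytic family of linear maps on a connected manifold. It therefore equals its maximum on an open dense set. Row permutations preserve $\mathcal M$ and the enlarged scheme, so these maxima are invariant under relabeling. ∎

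**Proof of Proposition 3.4.** The field $B_S$ reads and writes only the rows that meet $S$. It is tangent because the determinant vanishes when $u$ is a row of $A$. The Cauchy–Binet formula gives

$$\sum_S\langle B_S,u\rangle^2=\det(AA^\top)\,\|\mathrm{Proj}_{T_X\mathcal M}\,u\|^2,$$

which proves completeness.

On a compact $\mathcal M$, let $L>0$ bound the second derivative of $f$ along all the flows. Flowing for time $-\theta/L$ decreases $f$ by at least $\theta^2/(2L)$. The identity gives $\mathbb E\,\theta^2\ge\gamma\|\mathrm{grad}f\|^2$ for a constant $\gamma>0$. Summing over the iterations proves the rate. ∎

**Proof of Proposition 3.5.** The manifold is the Stiefel manifold of the subspace $\ker W^\top$, so its codimension is $m_k$. Its tangent vectors are $\Theta X$ with $\Theta$ skew-symmetric and $\Theta W=0$.

Fix a set $K_0$ of $k-2$ rows. The space $\ker W^\top$ has a basis $(v_i)_{i\notin K_0}$, where $v_i$ is supported on $K_0\cup\{i\}$ and has $i$-th entry $1$. The field on $K_0\cup\{i,j\}$ is a nonzero multiple of $(v_iv_j^\top-v_jv_i^\top)X$, so the scheme is complete. The $i$-th rows of these fields are the vectors $X^\top v_j$, $j\ne i$. They span $\mathbb R^p$ if $[X\ W]$ has full column rank after row $i$ is deleted. Since $K_0$ is arbitrary, this covers every row.

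Up to scale, the skew matrix defining $B_K$ has the signed maximal minors of $W_K$ as its entries. The fields are thus polynomial in $(X,W)$ and equivariant under row permutations, up to sign. Hence their ranks at generic $(X,W)$ are invariant under relabeling. All these rank conditions are unchanged by $X\mapsto XG+WH$ with $G$ invertible. Such a map takes a generic $X$ onto $\mathcal M$, which is connected and analytic. ∎

**Proof of Proposition 3.6.** A dependence among the linearized equations is a symmetric matrix having every $x_i$ as an eigenvector. No two rows are orthogonal and the rows span $\mathbb R^{p+1}$, so this matrix is scalar. It corresponds to the trace equation, which holds identically on $(S^p)^n$. The codimension is therefore $(p+1)(p+2)/2-1=m_3$.

The tangent vectors are $\Theta X$ with $\Theta$ skew-symmetric and $\sum_j\Theta_{ij}g_{ij}=0$ for all $i$. This says that $(\Theta_{ij}g_{ij})$ is a circulation on the complete graph. Circulations are spanned by triangles, which give the fields $B_{ijl}$.

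Row $i$ of $B_{ijl}$ is a nonzero multiple of $x_j/g_{ij}-x_l/g_{il}$. For generic $X$, these vectors span $x_i^\perp$. Uniformity follows as in Proposition 3.3, with ranks computed on $(S^p)^n$. ∎

## C. Proofs for Section 4

We work near $X^*$ and shrink the neighborhood when needed. By uniformity, for $|I|=t$ and $i\notin I$, the numbers

$$s(t)=\dim E_I,\qquad \pi(t)=\dim\mathrm{pr}_iE_{I\cup\{i\}},\qquad c(t)=tp-s(t)$$

depend only on $t$. Completeness gives $c(n)=m$. The kernel of $\mathrm{pr}_i$ on $E_{I\cup\{i\}}$ contains $E_I$, so

$$c(t+1)-c(t)\le p-\pi(t). \tag{2}$$

Equality holds exactly when that kernel equals $E_I$.

### C.1. Proof of Theorem 4.1

Suppose $\pi(t)=\pi(t+1)$ for some $t$ with $k-2\le t\le n-2$. Fix $i$, and write $F(I)=\mathrm{pr}_iE_{I\cup\{i\}}$ for $I\subseteq[n]\setminus\{i\}$. If $I\subset I'$ have sizes $t$ and $t+1$, then $F(I)=F(I')$, by inclusion and equality of dimensions.

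Any two sets of these sizes are linked by a chain of such inclusions, so they all give the same space $F$. Since $t+1\ge k-1$, this space contains row $i$ of every field. Conditions 1 and 2 then give $F=\mathbb R^p$.

Thus, from $t=k-2$ on, $\pi$ increases strictly until it reaches $p$:

$$\pi(t)\ge\min(p,\ t-k+2). \tag{3}$$

Summing (2) gives, for every $t\le n$,

$$c(t)\le(k-2)p+p+(p-1)+\dots+1=m_k. \tag{4}$$

Taking $t=n$ proves the bound. Proposition 3.5 shows that it is attained. ∎

### C.2. Proof of Theorem 4.2

Put $r_0=p+k-2$. Both $r_0$ and $m_k$ are at most $(k-1)p^2$, so $r\le(k^2-1)p^2$. Hence $n\ge3k^2p^2$ implies $n>3r$.

We may assume $m\ge1$. Let $A(X)=[A_1(X)\ \cdots\ A_n(X)]$ be a smooth $m\times np$ matrix with kernel $T_X\mathcal M$. Write $A_I$ for its restriction to $\mathbb R^I$.

**Lemma C.1.** *Near $X^*$, the following hold.*

1. *$A_I$ is onto if $|I|\ge r_0$.*
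2. *$X\mapsto X_I$ is a submersion on $\mathcal M$ if $|I|\le n-r_0$.*
3. *$\ker A_I(X)=E_I(X)$ if $|I|\ge r$. In particular, this kernel depends only on $X_I$.*

*Proof.* Let $|I|\ge r_0$ and $i\notin I$. By (3), any change of row $i$ extends to a tangent vector supported on $I\cup\{i\}$. So $\operatorname{im}A_i\subseteq\operatorname{im}A_I$, which proves part 1. Part 2 follows by applying part 1 to the complement of $I$.

By (2) and (3), $c$ is nonincreasing for $t\ge r_0$. We claim that $c(t+k)=c(t)$, with $r_0\le t\le n-k$, forces $c(t)=m$.

Fix $I$ with $|I|=t$. Equality holds in (2) from $t$ to $t+k$, so $E_{I\cup K}\cap\mathbb R^I=E_I$ for every $k$-set $K$. Given a vector in $E_K$, subtract elements of $E_{I\cup\{i\}}$ to clear each row $i\in K\setminus I$. The remainder lies in $E_I$. Therefore $E_{[n]}=\sum_{i\notin I}E_{I\cup\{i\}}$.

Each summand contains $E_I$ with codimension $p$, so $s(n)\le s(t)+(n-t)p$. This says $m\ge c(t)$, and the claim follows.

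Thus $c$ drops at least once in every $k$ steps until it equals $m$. By (4), $c(t)=m$ for all $t\ge r$. For $|I|\ge r$, the spaces $E_I\subseteq\ker A_I$ both have codimension $m$ in $\mathbb R^I$, so they are equal. ∎

We use the following elementary fact.

$(\ast)$ Two surjective matrices with the same kernel differ by a unique invertible left factor. If they share a surjective block of columns, they are equal.

**Step 1: defining the normal directions row by row.** Choose disjoint sets $I_1,I_2,I_3$ of size $r$. By part 2 of the lemma, any $2r+1$ rows can be prescribed freely near $X^*$.

For $a=1,2$, let $\mathcal M_a=\{X\in\mathcal M:X_{I_a}=X^*_{I_a}\}$. By part 3 and $(\ast)$, there is a unique smooth invertible $G_a(X)$ on $\mathcal M_a$ with

$$G_a(X)A_{I_a}(X)=A_{I_a}(X^*).$$

For $i\notin I_a$, apply part 3 and $(\ast)$ to $I_a\cup\{i\}$. This shows that $G_aA_i$ depends only on $x_i$. It therefore defines a smooth matrix $\alpha_i^a(x_i)$ near $x_i^*$.

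On $\mathcal M_1\cap\mathcal M_2$, the kernel of $A_{I_1\cup I_2}$ is constant. One left factor then normalizes both blocks, so $G_1=G_2$ there. Hence $\alpha_i^1=\alpha_i^2$ for $i\notin I_1\cup I_2$. For each $i$, write $\alpha_i$ for whichever of the two is defined.

**Step 2: these matrices describe every tangent space.** Let $X\in\mathcal M$ be near $X^*$, let $i\in[n]$, and put $I=I_3\cup\{i\}$. Choose $a\in\{1,2\}$ with $i\notin I_a$, and choose $X'\in\mathcal M_a$ with $X'_I=X_I$. Then

$$\ker A_I(X)=\ker A_I(X')=\ker\,[\alpha_j(x_j)]_{j\in I}.$$

Taking $i\in I_3$ gives an invertible $G(X)$ with $GA_j=\alpha_j(x_j)$ for all $j\in I_3$. By $(\ast)$, the same $G$ satisfies $GA_i=\alpha_i(x_i)$ for every $i$. So $T_X\mathcal M$ is the kernel of the $\mathbb R^m$-valued one-form

$$\omega=\sum_i\omega_i,\qquad \omega_i=\alpha_i(x_i)\,dx_i .$$

**Step 3: integration.** Since $\omega$ vanishes on $\mathcal M$, so does $d\omega=\sum_jd\omega_j$. Fix $i$ and $u,v\in\mathbb R^p$. Two of the sets $I_1,I_2,I_3$ avoid $i$. Using one for $u$ and the other for $v$, extend $u,v$ from row $i$ to tangent vectors $U,V$ whose supports share only row $i$. Then

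$$0=d\omega(U,V)=d\omega_i(u,v).$$

By the Poincaré lemma, $\omega_i=d\varphi_i$. The map $\sum_i\varphi_i(x_i)$ has rank $m$ and is locally constant on $\mathcal M$. Its level set therefore coincides with $\mathcal M$ near $X^*$. ∎

### C.3. Proof of Theorem 4.3

We begin with a fact about spaces of quadratic forms.

**Lemma C.2.** *Let $p\ge3$, and let $\mathcal Q\subset\mathrm{Sym}(p)$ be a subspace of dimension $p$. Suppose that for $[a]$ in a nonempty open subset of $\mathbb P^{p-1}$ there is a smoothly varying line $[\nu(a)]$ with $a\cdot\nu(a)\in\mathcal Q$. Then $\mathcal Q=\nu\cdot\mathbb R^p$ for a fixed $\nu\neq0$.*

*Proof.* The smooth map $[a]\mapsto[a\cdot\nu(a)]\in\mathbb P(\mathcal Q)$ is at most two-to-one, between manifolds of equal dimension. By the constant rank theorem, its image has interior. The $3\times3$ minors vanish on this image, so they vanish on all of $\mathcal Q$.

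Some $\nu(a)$ is independent of $a$. Otherwise $\mathcal Q$ would contain $a\cdot a$ for an open set of $a$, and these matrices span $\mathrm{Sym}(p)$. For such an $a$, put $Q=a\cdot\nu(a)$ and $\Pi_a=\operatorname{span}(a,\nu(a))$.

Let $Q'\in\mathcal Q$ and $0\ne\xi\perp\Pi_a$. The determinant of the form $Q+tQ'$ on $\Pi_a+\mathbb R\xi$ vanishes identically. Its linear coefficient in $t$ is a nonzero multiple of $\xi^\top Q'\xi$, so $\xi^\top Q'\xi=0$. Taking $Q'=a'\cdot\nu(a')$ gives

$$a'\notin\Pi_a\quad\Longrightarrow\quad\nu(a')\in\Pi_a .$$

Fix such an $a'$. Then $\nu(a')$ is independent of $a'$, so the same implication holds for $\Pi_{a'}$. Every $a''$ in the open set that lies outside both planes therefore has

$$\nu(a'')\in\Pi_a\cap\Pi_{a'}=\mathbb R\,\nu(a').$$

Since $p\ge3$, these $a''$ span $\mathbb R^p$. Hence $\mathcal Q\supseteq\nu(a')\cdot\mathbb R^p$, and the dimensions agree. ∎

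**Step 1: incidence relations.** Here $r=p$, so Theorem 4.2 applies. Put $V_i=\operatorname{im}\mathrm D\varphi_i(x_i)\subseteq\mathbb R^m$. By Lemma C.1, any $2p+1$ rows can be prescribed freely.

Since $m=m_2$, equality holds throughout (2) and (3). Removing rows one at a time from $E_{[n]}=T_X\mathcal M$ gives $E_I=T_X\mathcal M\cap\mathbb R^I$ for every $I$. Consequently $\dim\sum_{i\in I}V_i=c(|I|)$. This equals $p$, $2p-1$ and $3p-3$ for $|I|=1,2,3$, and it equals $m$ for $|I|\ge p$.

So each $\varphi_i$ is an immersion, and both $E_{\{i,j\}}$ and $\ell_{ij}=V_i\cap V_j$ are lines. Write the rows of a field spanning $E_{\{i,j\}}$ as $a_{ij}$ and $-a_{ji}$. These are nonzero smooth functions of $(x_i,x_j)$, and

$$\mathrm D\varphi_i(x_i)\,a_{ij}=\mathrm D\varphi_j(x_j)\,a_{ji}\in\ell_{ij}. \tag{5}$$

Because $\pi(p)=p$, we have the following general position property.

**(G)** For fixed $i$, any $p$ of the lines $\ell_{ij}$ span $V_i$. Equivalently, any $p$ of the vectors $a_{ij}$ span $\mathbb R^p$.

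For fixed $i$, let a bar denote the image in $\mathbb R^m/V_i$. For $j\ne i$, the space $\bar V_j\cong V_j/\ell_{ij}$ has dimension $p-1$. By (G), it is spanned by any $p-1$ of the lines $\bar\ell_{jl}$, $l\ne i,j$. Also $\dim(\bar V_j+\bar V_l)=2p-3$, so

$$\bar V_j\cap\bar V_l=\bar\ell_{jl}. \tag{6}$$

**Step 2: the second fundamental form.** Let $S_i(u,v)$ be the image of $\mathrm D^2\varphi_i(x_i)[u,v]$ in $\mathbb R^m/V_i$. Differentiating (5) with respect to $x_i$ in the direction $u$ gives

$$S_i(a_{ij},u)=\overline{\mathrm D\varphi_j(x_j)\,\partial_ua_{ji}}\in\bar V_j. \tag{7}$$

The map $\mathrm D\varphi_j$ induces an isomorphism $\mathbb R^p/\mathbb Ra_{ji}\to\bar V_j$. So $S_i(a_{ij},\cdot)$ has the same rank as the derivative of $x_i\mapsto[a_{ji}]$. By interaction, this rank is positive.

By (G), the map $S_i(a_{ij},\cdot)$ then vanishes on at most $p-1$ of the $n-2$ vectors $a_{il}$, $l\ne i,j$. It is therefore nonzero on at least $p-1$ of them. The symmetry of $S_i$, together with (6) and (7), gives $S_i(a_{ij},a_{il})\in\bar\ell_{jl}$. Any $p-1$ of these lines span $\bar V_j$, and hence

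$$S_i(a_{ij},\mathbb R^p)=\bar V_j. \tag{8}$$

The rank is thus $p-1$. Exchanging $i$ and $j$, we find that $x_j\mapsto[a_{ij}]$ is a submersion into $\mathbb P^{p-1}$.

**Step 3: the structure modulo one row.** Fix $x_i=x_i^*$, and regard $S_i$ as a linear map on $\mathrm{Sym}(p)$. By (8), it maps onto $\mathbb R^m/V_i$, so its kernel $\mathcal Q$ has dimension $p$.

As $x_j$ varies, $[a_{ij}]$ fills an open set. On that set, $S_i(a,\cdot)$ has a one-dimensional kernel. Lemma C.2 gives $\mathcal Q=\nu\cdot\mathbb R^p$. The quotient $\mathrm{Sym}(p)/\mathcal Q$ is the symmetric square of $\mathbb R^p/\mathbb R\nu$. By (8), we obtain a fixed isomorphism $\mathbb R^m/V_i\cong\mathrm{Sym}(p-1)$ under which

$$\bar V_j=u_j\cdot\mathbb R^{p-1},\qquad u_j=u_j(x_j)\ne0, \tag{9}$$

for all $j\ne i$ and all $x_j$ near $x_j^*$.

**Step 4: combining the quotients.** Freeze $p+1$ rows at their values in $X^*$, and label them $\Gamma=\{0,\dots,p\}$. Choose nonzero $e_{ab}=e_{ba}\in\ell_{ab}$ for distinct $a,b\in\Gamma$. By (G), these vectors span $\sum_{a\in\Gamma}V_a=\mathbb R^m$. There are $m$ of them, so they form a basis.

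Take a row $y\notin\Gamma$ and a value $x_y$ near $x_y^*$. By (G), there are nonzero $w_a\in\ell_{ay}$ with $\sum_{a\in\Gamma}w_a=0$. Write

$$w_a=\sum_{b\ne a}c_{ab}\,e_{ab}.$$

The relation among the $w_a$ says that $c_{ab}=-c_{ba}$.

*Claim.* For distinct $a,b,d\in\Gamma$, the numbers $c_{ab},c_{bd},c_{da}$ satisfy a linear relation whose coefficients are nonzero and independent of $y$ and $x_y$.

To prove this, choose $i\in\Gamma\setminus\{a,b,d\}$, which is possible because $p\ge3$. Work modulo $V_i$, and let all indices run over $\Gamma\setminus\{i\}$. By (6) and (9), $\bar e_{ab}=\mu_{ab}\,u_a\cdot u_b$ with constants $\mu_{ab}=\mu_{ba}\ne0$.

The $\bar e_{ab}$ are independent, so any $p-1$ of the $p$ vectors $u_a$ are independent. Rescale the $u_a$, and the $\mu_{ab}$ accordingly, so that their unique relation is $\sum_au_a=0$.

Likewise $\bar w_a=\lambda_a\,u_a\cdot u_y$. From $\sum_a\bar w_a=0$ we get $\sum_a\lambda_au_a=0$, so all $\lambda_a$ equal one number $\lambda$. Writing $\lambda u_y=\sum_b\sigma_bu_b$ gives

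$$\bar w_a=\sum_{b\ne a}(\sigma_b-\sigma_a)\,u_a\cdot u_b .$$

Thus $\mu_{ab}c_{ab}=\sigma_b-\sigma_a$. Summing around the triangle proves the claim.

For each $a\ge2$, rescale $e_{0a}$ and $e_{1a}$ so that the relation for $\{0,1,a\}$ reads $c_{1a}=c_{0a}-c_{01}$. Put $t_0=0$ and $t_a=c_{0a}$. The vectors $w_0$ span $V_0$ as $y$ varies, so $t_1,\dots,t_p$ are linearly independent functions of $(y,x_y)$.

For $2\le a<b$, the claim expresses $c_{ab}$ as a combination of $t_a,t_b$, and also as a combination of $t_a-t_1,\ t_b-t_1$. Hence $c_{ab}$ is a fixed nonzero multiple of $t_b-t_a$. After rescaling $e_{ab}$, we have $c_{ab}=t_b-t_a$ for all $a\ne b$.

Choose $f_0,\dots,f_p$ spanning $\mathbb R^p$ with $\sum_af_a=0$. The products $f_a\cdot f_b$, $a<b$, form a basis of $\mathrm{Sym}(p)$. Identify $\mathbb R^m$ with $\mathrm{Sym}(p)$ by $e_{ab}\mapsto f_a\cdot f_b$. Then $w_a=f_a\cdot\tau$ with $\tau=\sum_bt_bf_b$, and so

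$$V_y=\tau_y(x_y)\cdot\mathbb R^p. \tag{10}$$

Since $\ell_{0y}=[f_0\cdot\tau_y]$, Step 2 shows that $x_y\mapsto[\tau_y]$ is a smooth submersion.

It remains to obtain (10) when the rows of $\Gamma$ vary. The spaces $\tau\cdot\mathbb R^p$ form a compact connected analytic submanifold $\mathcal V\cong\mathbb P^{p-1}$ of the Grassmannian of $p$-planes in $\mathbb R^m$. Repeating the construction with a disjoint set $\Gamma'$ gives a second such submanifold $\mathcal V'$.

Because $n>2p+2$, some row lies outside $\Gamma\cup\Gamma'$. Its spaces $V_y$ fill an open subset of both $\mathcal V$ and $\mathcal V'$. Analytic continuation gives $\mathcal V=\mathcal V'$. Therefore (10) and the submersion property hold for every row, under one identification.

**Step 5: integration.** Fix a row and drop its index. Choose a basis of $\mathbb R^p$ and scale $\tau$ so that $\tau=(\tau_1,\dots,\tau_{p-1},1)$. The forms $d\tau_1,\dots,d\tau_{p-1}$ are independent. By (10), there are one-forms $\vartheta_a$ and $\beta$ with

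$$d\varphi=\sum_{a<p}\vartheta_a\;\tau\cdot e_a+\beta\;\tau\cdot\tau .$$

Apply $d$ and reduce modulo $\tau\cdot\mathbb R^p$. This gives

$$d\tau_a\wedge\vartheta_b+d\tau_b\wedge\vartheta_a=0\qquad(a,b<p).$$

The equations with $a=b$ show that $\vartheta_a$ is a multiple of $d\tau_a$. Those with $a\ne b$ show that the multiples agree. Write $\vartheta_a=2\lambda\,d\tau_a$. Then

$$d(\varphi-\lambda\tau\tau^\top)=\beta'\,\tau\tau^\top,\qquad\beta'=\beta-d\lambda .$$

Applying $d$ again gives $d\tau_a\wedge\beta'=0$ for every $a<p$. Since $p-1\ge2$, this forces $\beta'=0$. Hence $\varphi=\lambda\tau\tau^\top+\text{const}$.

As $\varphi$ is an immersion, $\lambda$ does not vanish, and $z=\sqrt{|\lambda|}\,\tau$ is a local diffeomorphism. We have shown that $\varphi_i=J_{ii}z_iz_i^\top+\text{const}$ with $J_{ii}=\pm1$. The constraint is therefore $Z^\top JZ=C$. Finally, $H_{ij}JZ$ is a nonzero tangent vector supported on $\{i,j\}$, so it spans the line $E_{\{i,j\}}$. ∎

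### C.4. Proof of Theorem 4.4

Let $F=\sum_i\psi_i(x_i)$ be one component of the map given by Theorem 4.2. Any $k$ blocks vary freely. For each field $BX$ on $K$, we therefore have the local identity

$$\sum_{i\in K}\mathrm D\psi_i(x_i)\Big[\sum_{j\in K}B_{ij}x_j\Big]=0. \tag{11}$$

Differentiating twice in $x_i$ and once in $x_j$, with $j\ne i$, gives $\mathrm D^3\psi_i[\cdot,\cdot,B_{ij}v]=0$ for all $v\in\mathbb R^{g\times q}$.

The column spaces of the $B_{ij}$, over all $j\ne i$ and all fields, span $\mathbb R^g$. Indeed, suppose $\xi\ne0$ were orthogonal to all of them. Then $\xi^\top(BX)_i=\xi^\top B_{ii}x_i$ would always lie in the row space of $x_i$. That space has dimension at most $g<q$, which contradicts conditions 1 and 2. Hence $\mathrm D^3\psi_i=0$, and

$$F(X)=\text{const}+\sum_aw_a^\top Xe_a+\sum_{a,b}(Xe_a)^\top J^{ab}(Xe_b),$$

where the matrices $J^{ab}=(J^{ba})^\top$ are block-diagonal.

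Identity (11) is now polynomial. Comparing coefficients gives $w_a^\top B=0$ and $B^\top J^{ab}+J^{ab}B=0$ for every field. Let $\mathcal W$ and $\mathcal J$ be the spaces of all vectors and all block-diagonal matrices with these two properties, respectively.

For $w\in\mathcal W$ and $J\in\mathcal J$, completeness shows that $w^\top X$ and $X^\top JX$ are locally constant on $\mathcal M$. Each component $F$ is an affine combination of their entries. So they define $\mathcal M$ near $X^*$.

Now let $g=1$, and suppose $\dim\mathcal J\ge2$. Choose $J\in\mathcal J$ of maximal support, and $J'\in\mathcal J$ independent of it. The ratio $J'_{ii}/J_{ii}$ takes at least two values on the support of $J$. Let $I$ be one of its nonempty level sets with $|I|\le n/2$.

The relations $J_{ii}B_{ij}=-J_{jj}B_{ji}$, together with the same relations for $J'$, give $B_{ij}=0$ for $i\in I$ and $j\notin I$. Hence $\sum_{i\in I}J_{ii}\|x_i\|^2$ is locally constant on $\mathcal M$. This contradicts part 2 of Lemma C.1. ∎

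### C.5. Proofs of the corollaries

**Proof of Corollary 4.5.** Enlarge the scheme as in Proposition 3.3. By Theorems 4.1–4.3, it remains to prove generic interaction in the last case.

Let $a$ be the $i$-th row of a field on $\{i,j\}$. This field witnesses interaction exactly where the map

$$T_X\mathcal M\ni U\mapsto(\mathrm{pr}_iU,\ a\wedge\mathrm Da[U])$$

has rank greater than $p$. By analyticity and symmetry, either the scheme is interacting on an open dense set, or no field witnesses interaction anywhere.

Suppose the latter, and work near a generic point. Step 1 and identity (7) of Appendix C.3 do not use interaction. With (G), they give $S_j=0$ for all $j$, so every $V_j$ is constant. The lines $[a_{1j}]=\mathrm D\varphi_1^{-1}(V_1\cap V_j)$ then form a configuration that is constant up to a linear map.

Take the quotient of $\mathbb R^p$ by $p-2$ of these lines. By (G), the remaining lines give at least five distinct points of $\mathbb P^1$. Their cross-ratios are quotients of analytic functions on $\mathcal M$ and are constant on an open set. They are therefore constant on $\mathcal M$.

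Exchanging the rows that correspond to the fourth and fifth points preserves $\mathcal M$. So these two points have the same cross-ratio with the first three, and hence coincide. This is a contradiction. ∎

**Proof of Corollary 4.6.** Both manifolds are connected, analytic and invariant under row permutations, and their rows are generically free. The first has codimension $(n-\rho)(p-\rho)$, so part 1 follows from Corollary 4.5.

For part 2, suppose $n\ge3k^2p^2$, and let $I=[p]$. By Corollary 4.5, the hypersurface is separable near some point where $X_I$ is invertible and the remaining rows have rank $p$. Near that point, $T_X\mathcal M\cap\mathbb R^I$ depends only on $X_I$.

However, this space is the orthogonal complement of $X_I(X^\top X)^{-1}$. Together with $X_I$, it therefore determines the positive definite matrix $X^\top X$ of determinant one. With $X_I$ fixed, the remaining rows can move $X^\top X$ through an open subset of the matrices of this kind. That set has positive dimension because $p\ge2$, which is a contradiction. ∎
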